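# Edge expansions to all orders for the two-dimensional one-component plasma at Γ = 4 and 6

Claude

*Autonomous unpublished manuscript*

**Abstract.** At coupling $\Gamma=2m$, the Boltzmann factor of the two-dimensional one-component plasma in the soft disk is the squared modulus of Laughlin's wave function. We treat $m=2$ and $m=3$, taking as input the recently obtained spectral gaps of the parent Hamiltonians. We prove that every correlation function at the edge converges and has a complete asymptotic expansion in $N^{-1/2}$. On edge excitations of fixed charge and level, each local observable acts as an explicit series of fields of a chiral boson. The Gram matrix of these excitations is, to all orders, the exponential of a series of integrals of local fields, as conjectured by Dubail, Read and Rezayi. Complete expansions follow for the mean of radial linear statistics and for the free energy.

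Key words: Coulomb gas; one-component plasma; Laughlin state; edge states; bosonization.

## 1 Introduction

The two-dimensional one-component plasma consists of $N$ equal charges, repelling logarithmically, in a uniform background of the opposite sign. In the soft disk geometry the charges range over the whole plane and the background acts as a harmonic well. Write the coupling as $\Gamma=2m$ and take the background density to be $1/(\pi m)$. The Boltzmann factor is then proportional to

$$|\Delta_N^m|^2\,e^{-\sum_j|z_j|^2},\qquad \Delta_N=\prod_{i<j}(z_i-z_j),$$

and the charges fill a disk of radius $R=\sqrt{mN}$. For integer $m$, $\Delta_N^m$ is Laughlin's wave function [14]. We use the inner product and partition function

$$\langle\Phi,\Phi'\rangle=\frac1{N!}\int\overline\Phi\,\Phi'\prod_{j=1}^Ne^{-|z_j|^2}\frac{d^2z_j}{\pi},\qquad Q_N=\|\Delta_N^m\|^2.\tag{1.1}$$

Téllez and Forrester [21] used the monomial expansion of $\Delta_N^m$ to compute $\mathcal M_N=\langle\sum_jg(|z_j|/R)\rangle$ for powers $g$ and $N\le14$. They predicted its $O(1)$ term, and found that the data at $\Gamma=4$ and $6$ fit a series in $N^{-1/2}$. They had earlier tested a similar form for the free energy [20], including the universal logarithm of [12]. Such fits presume that the boundary layer has a limit, with corrections in powers of its curvature.

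A stronger form of this presumption arose in the theory of the quantum Hall effect. The edge excitations of the Laughlin state are the functions $F\Delta^m$ with $F$ a symmetric polynomial, and they are described by a chiral boson [16, 22]. Dubail, Read and Rezayi [6] argued from a screening hypothesis that their Gram matrix is the exponential of a sum of integrals of local fields, a field of dimension $d$ being suppressed by at least $R^{1-d}$. Fern, Bondesan and Simon [7] tested this conjecture and worked out the constraints that symmetry places on it.

At $\Gamma=2$ the plasma is determinantal and its edge is well understood; see for example [11]. For general $\Gamma$, the free energy through order $N$ and the Gaussian fluctuations of smooth linear statistics are known [1, 15]. The results of [15] cover the $O(1)$ term of $\mathcal M_N$ and the leading order of the Gram matrix at fixed $N$. A fluid phase at small $\Gamma$ is obtained in [3]. Finer information on the boundary layer has come from formal expansions [4, 23], and we know of no published proof that the edge density converges at $\Gamma=4$ or $6$.

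We will prove these expansions to all orders at both couplings. The input is the following. Let $H=\sum_{i<j}P_{ij}$, where $P_{ij}$ projects the pair $i,j$ onto relative angular momentum $m-2$ [9]. It acts on symmetric functions for $m=2$ and on antisymmetric functions for $m=3$. There is a $\gamma>0$ such that

$$H^2\ge\gamma H\quad\text{for every number of particles.}\tag{1.2}$$

For $m=3$ this was proved on the sphere in [17] and [18], and the planar statement, with $\gamma>1/5$, is [8, Corollary 1.3]. For $m=2$ it is due to Seidel and Tang, with $\gamma=3/250$ [19, eqs. (16), (24), (29)]. Their paper outlines the proof and refers to archived material for the details. We use (1.2) only in the Appendix.

Let $\rho_{(k)}$ be the $k$-point correlation function. The sign $\sim$ denotes an asymptotic expansion as $N\to\infty$.

**Theorem 1.** *Let $m=2$ or $3$. There are functions $\rho^j_{(k)}$ such that for all $k$ and $K$, with $C=C(k,K)$,*

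$$\Big|\rho_{(k)}(R+w_1,\dots,R+w_k)-\sum_{0\le j<K}R^{-j}\rho^j_{(k)}(w_1,\dots,w_k)\Big|\le CR^{-K}\big(1+\max_i|w_i|\big)^C.\tag{1.3}$$

*If $g$ is measurable, polynomially bounded, and smooth near $1$, then*

$$\mathcal M_N\sim2N\int_0^1rg(r)\,dr+\frac1\Gamma\Big(1-\frac\Gamma4\Big)g'(1)+c\,\frac{g''(1)-g'(1)}{\sqrt N}+\sum_{j\ge2}\frac{c_j[g]}{N^{j/2}},\tag{1.4}$$

*where $c$ depends only on $m$, and $c_j[g]$ on finitely many derivatives of $g$ at $1$.*

To state the result on inner products, let $\mathcal V_n$, $n\in\mathbb Z$, be copies of $\mathbb C[u_1,u_2,\dots]$, with $u_k$ of *level* $k$. We associate to $F\in\mathcal V_n$ the wave function $F\Delta^m_{N+n}$, with $u_k=\sum_j(z_j/R)^k$. On $\mathcal V_n$ put

$$J_{-k}=u_k,\qquad J_0=n,\qquad J_k=\frac km\frac{\partial}{\partial u_k}\qquad(k>0).$$

Let $(\cdot,\cdot)$ be the inner product with $(1,1)=1$ and $J_k^\dagger=J_{-k}$. A *field* is a formal sum $P=\sum_kP_k$, where

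$$P_k=\sum_{r\ge0}\frac1{r!}\sum_{k_1+\dots+k_r=k}\pi_r(k_1,\dots,k_r)\,{:}J_{k_1}\cdots J_{k_r}{:}\,.\tag{1.5}$$

Here the *kernels* $\pi_r$ are finitely many symmetric polynomials, and the colons place derivatives on the right. Equivalently, $P$ is a normally ordered polynomial in the current $J^{(0)}=\sum_kJ_k$ and its derivatives $J^{(i)}=\sum_kk^iJ_k$. Its *weight*, or largest scaling dimension, is $\max_r(r+\deg\pi_r)$. We call $P_0$, the average of the field around the edge, a *local integral*.

**Theorem 2.** *Let $m=2$ or $3$. There are local integrals $S_j$ of weight at most $j+1$, independent of $N$, such that for all fixed $n$ and $F,F'\in\mathcal V_n$,*

$$\langle F\Delta^m_{N+n},F'\Delta^m_{N+n}\rangle\sim Q_N\Big(\frac{Q_{N+1}}{Q_N}\Big)^nR^{mn(n-1)}\,(F,e^SF'),\qquad S=\sum_{j\ge1}R^{-j}S_j.\tag{1.6}$$

This is the conjecture of [6] for these two states, read as an asymptotic expansion. The first terms of $S$ contain only one unknown number, the surface tension.

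**Theorem 3.** *Let $m=2$ or $3$. There are constants $f,\beta,f_j$ such that*

$$\log Q_N\sim\frac m2N^2\log(mN)-\frac{3m}4N^2+fN+\beta\sqrt N-\frac1{12}\log N+\sum_{j\ge0}f_jN^{-j/2},\tag{1.7}$$

*and on $\mathcal V_0$,*

$$S=S^\circ+\frac{\beta}{4N^{3/2}}\sum_{k\ge2}(k^2-1)J_{-k}J_k+O(N^{-5/2}).\tag{1.8}$$

*Here $S^\circ$ is diagonal in the Schur functions $s_\lambda$ with power sums $\sqrt m\,u_k$, and its eigenvalues are $\sum_{(i,j)\in\lambda}\log\big(1+\frac{j-i}{\sqrt mN}\big)$.*

Section 2 collects the tools. In Section 3 we derive a bosonization formula for local operators by inserting particles near the centre of the disk. The cost of the insertion is controlled by the dominance ordering in the expansion of $\Delta_N^m$. In Section 4 the formula gives a recurrence in $N$. Its one non-summable term cancels by Möbius covariance, the symmetry behind the exact second moment sum rule of [21]. Theorems 2 and 3 are proved in Section 5.

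## 2 Preliminary material

Throughout we also allow $m=1$, with $H=0$, since this case is needed for comparison in Section 5.3. The notation $O(R^{-\infty})$ means $O(R^{-k})$ for every $k$, and $\epsilon>0$ is arbitrarily small.

### 2.1 The Fock space

Let $\mathcal F$ be the sum over $N$ of the spaces of entire functions with finite norm (1.1), symmetric for even $m$ and antisymmetric for odd $m$. The orbitals $e_k=z^k/\sqrt{k!}$, $k\ge0$, have annihilation operators $a_k$. The operator $a(w)=\sum_ke_k(w)a_k$ sets the first variable of a wave function equal to $w$. With $\psi(w)=e^{-|w|^2/2}a(w)$ and $\Omega_N=\Delta_N^m/\sqrt{Q_N}$,

$$\rho_{(k)}(w_1,\dots,w_k)=\pi^{-k}\|\psi(w_1)\cdots\psi(w_k)\Omega_N\|^2.\tag{2.1}$$

For a one-particle operator $T$, let $\hat T$ be its sum over the particles and $T^\otimes$ its product. Put $p_j=\widehat{z^j}$.

The magnetic translation $(t_wf)(z)=e^{\bar wz-|w|^2/2}f(z-w)$ is unitary, and $t_w^\otimes$ commutes with $H$. Write $\alpha_w(A)=t_w^\otimes A(t_w^\otimes)^*$. Then $\alpha_w(a_0)=\psi(w)$, and $\alpha_w(\psi(w'))$ equals $\psi(w+w')$ up to a phase. For real $x$,

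$$t_x=e^{x(z-\partial)},\qquad t_x^*zt_x=z+x,\qquad t_x^*\partial t_x=\partial+x.\tag{2.2}$$

The kernel $\mathcal Z$ of $H$ is the closed span of the functions $F\Delta_N^m$ with $F$ a symmetric polynomial. Let $\Pi$ project onto it. In its $N$-particle part, $\Omega_N$ spans the subspace of lowest degree. The space $\mathcal Z$ is preserved by the annihilation operators. It is also preserved by $\hat T$ when $T$ is a linear combination of the $z^j$ and $z^j\partial$, and we call such $T$ *admissible*.

A vector of $\mathcal Z$ has at most $\ell$ particles in the first $\ell$ orbitals. For odd $m$ this is the exclusion principle. For $m=2$, each monomial of $F\Delta^2$ has total degree at least $r(r-1)$ in any $r$ of the variables, which gives the same bound.

### 2.2 Two bounds from the expansion of $\Delta_N^m$

Let $c_\mu$ be the coefficients of $\Delta_N^m$ in the symmetrized or antisymmetrized monomials, and let $m_i$ be the multiplicities of the parts of $\mu$. Then

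$$Q_N=\sum_\mu\frac{c_\mu^2}{\prod_im_i!}\prod_l\mu_l!\,.\tag{2.3}$$

Only partitions $\mu$ dominated by $\kappa=(m(N-1),\dots,m,0)$ occur [2, 5, 21]. Let $b$ be the contraction $(bf)(z)=(f(z)-f(0))/z$.

**Lemma 2.1.** *We have*

$$(mN)!\le Q_{N+1}/Q_N\le(N+1)^{2m-1}(mN)!\,,\tag{2.4}$$

*and for fixed $r$,*

$$\|(b^{*\,mr})^\otimes\Omega_N\|^2\le CN^C\,Q_N/Q_{N+r}.\tag{2.5}$$

*Proof.* For the lower bound in (2.4), keep the terms of $Q_{N+1}$ with $\mu_1=mN$. For the upper bound, expand the Vandermonde determinant along a row. This writes $\Delta_{N+1}$ as a sum of $N+1$ terms $\pm z_j^N\Delta_N$, with $z_j$ omitted from $\Delta_N$. Now apply Minkowski's inequality in $L^{2m}$.

The left side of (2.5) is the average of $\prod_l\mu_l!/(\mu_l+mr)!$ with the weights in (2.3). The function $k\mapsto\log(k!/(k+mr)!)$ is convex. By dominance and Karamata's inequality, the product is therefore at most its value at $\kappa$, which is

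$$\prod_{l=0}^{r-1}(ml)!\Big/\prod_{l=N}^{N+r-1}(ml)!\,.$$

The upper bound in (2.4) completes the proof. ∎

### 2.3 Local operators

Let $\Lambda=1+\hat1+\widehat{z\partial}$. From now on all vectors, including those of $\mathcal Z$, are taken in the domain of every power of $\Lambda$, with the corresponding topology. An operator has *charge* $q$ if it raises the particle number by $q$.

A continuous operator $A:\mathcal Z\to\mathcal Z$ of charge $q$ is called *local* if the following holds. There are an exponent $c$, constants $C_k$, and for each $\ell\ge1$ an operator $A_\ell$ of charge $q$ on $\mathcal F$ involving only the first $\ell$ orbitals, such that

$$\|A_\ell\|\le C_0\ell^c,\qquad\|\Lambda^{-c}(A-A_\ell)\Phi\|\le C_k\ell^{-k}\|\Lambda^c\Phi\|\quad(\Phi\in\mathcal Z,\ k\ge1).\tag{2.6}$$

**Lemma 2.2.** *Let $O$ be a normally ordered product of operators $\psi^*(w_i)$ and $\psi(w_i)$. Then $\Pi O$, restricted to $\mathcal Z$, is local. The exponent $c$ does not depend on the points, and each $C_k$ grows at most polynomially in $\max_i|w_i|$.*

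The proof is in the Appendix.

If $A$ is local and $T$ is admissible, then

$$D_TA:=[A,\hat T]$$

is local. Indeed, $[A_\ell,\hat T]$ involves only the first $\ell'=\ell+O(1)$ orbitals. Multiplying it by the projector onto at most $\ell'$ particles in these orbitals makes its norm polynomial in $\ell$, and does not change it on $\mathcal Z$. The second bound in (2.6) persists with a larger $c$, because $\hat T$ preserves $\mathcal Z$, changes the degree by a bounded amount, and is bounded by a power of $\Lambda$.

Call an $N$-dependent vector $\Phi$ *tempered* if each $\|\Lambda^k\Phi\|$ is bounded by a power of $R$. This property is preserved by the following operators and their adjoints: $\hat T$ for admissible $T$, $t_w^\otimes$ for $|w|\le2R$, $a_k$ for $k\le R^2$, and $a(w')$ for $|w'|\le1$.

Let $\ell=\lceil R^\epsilon\rceil$ and $|w|\le2R$. Consider matrix elements between tempered vectors, the right-hand one in $\mathcal Z$. Then (2.6) has three consequences.

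* **(L1)** One may replace $\alpha_w(A)$ by $\alpha_w(A_\ell)$, with error $O(R^{-\infty})$.
* **(L2)** Between unit vectors, the matrix element of $\alpha_w(A)$ is $O(R^\epsilon)$ for every $\epsilon$.
* **(L3)** Let $a$ be one of the annihilation operators just listed. If its orbital has projection $O(R^{-\infty})$ on the span of $t_we_0,\dots,t_we_{\ell-1}$, then $a\,\alpha_w(A)=(-1)^{mq}\alpha_w(A)\,a+O(R^{-\infty})$.

### 2.4 Fields

Let $E_q=\exp(-qm\sum_{k\ne0}J_k/k)$, normally ordered. We regard ${:}E_qP{:}$ as a matrix from $\mathcal V_n$ to $\mathcal V_{n+q}$, with $J_0=n$. Two standard facts will be used.

* **(F1)** If $P$ and $P'$ have weights $d$ and $d'$, then $[P_0,P']$ is a field of weight at most $d+d'-1$. Also $[P_0,{:}E_1P'{:}]={:}E_1P''{:}$ for a field $P''$ whose kernels do not depend on $n$. This is the commutator formula of the rank one lattice vertex algebra [13].
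* **(F2)** Normally ordered expansions are unique. Hence $P_k$, acting on all the $\mathcal V_n$, determines the kernels on the hyperplane $\sum k_i=k$. Also, a field $P$ of bounded weight is determined linearly by finitely many matrix elements of ${:}E_qP{:}$ on $\mathcal V_0$, since such elements give the values of the kernels at nonzero integers.

**Lemma 2.3.** *Let $X$ preserve $n$ and the level. Suppose that $[X,J_k]=C_k$ for all $k\in\mathbb Z$, where $C$ is a field of weight at most $d$. Then $X=P_0+\chi(J_0)$, with $P$ of weight at most $d$ and $\chi$ a scalar function.*

*Proof.* Let $c_r$ be the kernels of $C$, and put $k_0=-(k_1+\dots+k_r)$. Since $C_0=[X,J_0]=0$, we have $c_0=0$, and $c_r$ is divisible by $k_0$. For $r\ge1$ define the polynomial

$$\pi_{r+1}(k_0,\dots,k_r)=m\,c_r(k_1,\dots,k_r)/k_0.$$

The Jacobi identity gives $[C_k,J_l]=[C_l,J_k]$, that is,

$$k_1c_r(k_1,k_2,\dots,k_r)=k_0c_r(k_0,k_2,\dots,k_r).$$

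So $\pi_{r+1}$ is symmetric on the hyperplane $k_0+\dots+k_r=0$, and it extends to a symmetric polynomial of the same degree. The resulting $P$ has weight at most $d$, and $[P_0,J_k]=C_k$. Thus $X-P_0$ commutes with every $J_k$ and is a scalar on each $\mathcal V_n$. ∎

## 3 Local operators at the soft edge

For a local operator $A$ of charge $q$, put

$$\sigma_N(A)=\langle\Omega_{N+q},\alpha_R(A)\Omega_N\rangle.$$

By (L2) this is $O(R^\epsilon)$. Treating the $J^{(i)}$ as commuting symbols, define

$$\mathcal P_N(A)=\sigma_N\Big(\exp\Big(m\sum_{i\ge1}\frac{J^{(i-1)}}{i!}D_{s^i}\Big)A\Big),\qquad s=\log(1+z/R).\tag{3.1}$$

The exponential is to be expanded formally in $1/R$. The coefficient of $R^{-j}$ is a field of weight at most $j$, whose coefficients are values of $\sigma_N$ on local operators independent of $N$. We write $[\,\cdot\,]_K$ for the sum of the terms with $j<K$.

Since $\alpha_R(A)$ preserves $\mathcal Z$,

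$$\alpha_R(A)\,F\Delta^m_{N+n}=F'\Delta^m_{N+n+q}\tag{3.2}$$

for a symmetric entire function $F'$. For large $N$, its component of any fixed degree is a unique polynomial in the $u_k$. This defines the matrix elements of $\alpha_R(A)$ from $\mathcal V_n$ to $\mathcal V_{n+q}$ in the monomial basis.

**Theorem 4.** *Let $m\in\{1,2,3\}$ and let $A$ be local of charge $q$. For fixed $n$ and $K$, and for each fixed matrix element from $\mathcal V_n$ to $\mathcal V_{n+q}$,*

$$R^{mqn}(Q_{N+q}/Q_N)^{1/2}\,\alpha_R(A)={:}E_q\,[\mathcal P_N(A)]_K{:}+O(R^{-K+\epsilon}).\tag{3.3}$$

*Proof.* Fix an integer $r$ larger than $|n|$ and larger than the level of the desired component of $F'$. That component is determined by the Taylor coefficients of

$$F'(w,0):=F'(w_1,\dots,w_r,0,\dots,0).$$

We compute this function on the torus $|w_i|=i/N$, where $|\Delta_r(w)|^{-1}$ is bounded by a power of $N$. Put $N_1=N+n-r$ and $\theta=(Q_N/Q_{N+q})^{1/2}$. By (2.4), a bounded shift of $N$ changes $\theta$ by at most a power of $R$.

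*Step 1: inserting particles near the origin.* With $g(z)=\prod_i(w_i-z)^m$,

$$a(w_r)\cdots a(w_1)\,F\Delta^m_{N+n}=\Delta_r(w)^m\,g^\otimes\Phi,\qquad\Phi=F(w,\cdot)\Delta^m_{N_1}.\tag{3.4}$$

The vector $Q_{N_1}^{-1/2}\Phi$ is tempered, and by (3.4) so is $Q_{N+n}^{-1/2}g^\otimes\Phi$.

Multiplication by $g$ has the bounded left inverse $g^-=\prod_i\big(-b(1-w_ib)^{-1}\big)^m$. Put $\Xi=((g^-)^*)^\otimes\Delta^m_{N_1+q}/Q_{N_1+q}$. Then for every $\Phi'$,

$$\langle\Xi,g^\otimes\Phi'\rangle=\langle\Delta^m_{N_1+q},\Phi'\rangle/Q_{N_1+q}.\tag{3.5}$$

We claim that $Q_{N+n+q}^{1/2}\Xi$ is tempered. For $|w_i|\le2r/N$, the operators $((1-w_ib)^{-1})^\otimes$ are uniformly bounded on $N_1+q$ particles. So (2.5) bounds the norm of this vector by a power of $R$. Its component of degree $k$ above the lowest is homogeneous of degree $k$ in $\bar w$, and so gains a factor $2^{-k}$ on our torus. This proves the claim.

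Apply (3.4) and (3.5) to the right side of (3.2), and then use (L3). We obtain

$$\begin{aligned}F'(w,0)&=\Delta_r(w)^{-m}\langle\Xi,a(w_r)\cdots a(w_1)\,\alpha_R(A)F\Delta^m_{N+n}\rangle\\&=(-1)^{mqr}\langle\Xi,\alpha_R(A)\,g^\otimes\Phi\rangle+O(\theta R^{-\infty}).\end{aligned}\tag{3.6}$$

*Step 2: moving $g^\otimes$ past $A$.* Translate the point $R$ to the origin. Then $g$ becomes $g(R)e^{h(z)}$, where

$$h(z)=m\sum_i\log\Big(1+\frac z{R-w_i}\Big).$$

The coefficient of $z^j$ in $h$ is $O(R^{-j})$, and we count it as of order $j$. Take $\ell=\lceil R^{1/3}\rceil$ and replace $A$ by $A_\ell$ in (3.6), using (L1). For a complex parameter $\tau$, put

$$h_\tau(z)=h(\tau z),\qquad B_\tau=[e^{D_{h_\tau}}]_KA_\ell.$$

The operator $B_\tau$ involves only the first $\ell+K$ orbitals. Let $\mathsf P$ be the one-particle projector onto them.

Multiplication by the polynomial $e^{h_\tau}$ preserves the range of $1-\mathsf P$. It therefore factors as $W_\tau V_\tau$, where

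$$W_\tau=e^{h_\tau}\mathsf P+(1-\mathsf P),\qquad V_\tau=\mathsf P+e^{h_\tau}(1-\mathsf P).$$

The operator $W_\tau$ differs from the identity only on the first $\ell'=\ell+K+mr$ orbitals. For $|\tau|\le R^{1/2}$ we have $\|W_\tau-1\|\le C(\ell/R)^{1/2}\le C'/\ell$. Since $V_\tau^\otimes$ commutes with $B_\tau$,

$$(e^{h_\tau})^\otimes B_\tau=Y_\tau\,(e^{h_\tau})^\otimes,\qquad Y_\tau=W_\tau^\otimes B_\tau(W_\tau^\otimes)^{-1}.\tag{3.7}$$

As a formal series in $\tau$, $(e^{h_\tau})^\otimes=\exp\hat h_\tau$. So (3.7) shows that $Y_\tau=A_\ell+O(\tau^K)$.

Now restrict to states with at most $\ell'+|q|$ particles in the first $\ell'$ orbitals. For $|\tau|\le R^{1/2}$, the operators $(W_\tau^\otimes)^{\pm1}$ are uniformly bounded there. Each commutator with $p_j$ in $B_\tau$, together with its coefficient, costs at most $C\ell^{1+j/2}R^{-j/2}\le C'$. Thus $Y_\tau$ is holomorphic in this disk and bounded by $C\ell^c$. By Schwarz's lemma,

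$$\|Y_1-A_\ell\|\le C\ell^cR^{-K/2}$$

on states with at most $\ell'$ particles in these orbitals, and in particular on $\mathcal Z$.

We may therefore replace $A_\ell$ by $Y_1$, and apply (3.7) and (3.5). Then (L1) restores $A$ in place of $A_\ell$. The result is

$$F'(w,0)=\prod_i(R-w_i)^{-mq}\,\frac{\big\langle\Delta^m_{N_1+q},\alpha_R([e^{D_h}]_KA)\Phi\big\rangle}{Q_{N_1+q}}+O(\theta R^{C-K/2}),\tag{3.8}$$

where the exponent $C$ does not depend on $K$.

*Step 3: the symbol.* Put $\omega_M(A)=\langle\Delta^m_{M+q},\alpha_R(A)\Delta^m_M\rangle/Q_{M+q}$, always with the same $R$. We write $\simeq$ for a relation whose error is smaller than $\theta$ times any given power of $1/R$, once the series in it is truncated late enough. By (L2), the terms of order $j$ below are $O(\theta R^{C-j})$ with $C$ independent of $j$. Such relations can therefore be substituted into one another.

Let $F$ run over the Taylor coefficients in $y=(y_1,y_2,\dots)$ of $\exp\sum_ky_ku_k=e^{\hat f}$, where $f(z)=\sum_ky_k(z/R)^k$. With $v_k=\sum_i(w_i/R)^k$, we have $F(w,\cdot)=e^{\sum y_kv_k}e^{\hat f}$.

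The operator $\hat f$ raises the degree within $\mathcal Z$. So $e^{-\hat f}$ may be inserted to the left of $\alpha_R(\cdot)$ in (3.8) without changing it. Moreover, for any local $A'$ of charge $q$,

$$e^{-\hat f}\alpha_R(A')e^{\hat f}=e^{-qf(R)}\,\alpha_R\big(e^{D_{f(R+z)-f(R)}}A'\big).$$

Set

$$\phi(s)=\sum_{k\ge1}\Big(\frac{y_k}me^{ks}-\frac{v_k}ke^{-ks}\Big).$$

Then $h(z)+f(R+z)-f(R)=m(rs+\phi(s)-\phi(0))$. The $D_{z^j}$ commute, so

$$F'(w,0)\simeq R^{-mqr}e^{\sum y_kv_k}e^{-qm\phi(0)}\,\omega_{N_1}\big(e^{mD_{rs+\phi(s)-\phi(0)}}A\big).\tag{3.9}$$

Cauchy's formula on the torus loses only a fixed power of $R$. Hence (3.9) holds for each Taylor coefficient in $w/R$.

Take the constant term of (3.9), with $(n,r)$ replaced by $(0,r-n)$. It says that

$$\omega_N(A')\simeq R^{-mq(r-n)}\,\omega_{N_1}\big(e^{m(r-n)D_s}A'\big)$$

for every local $A'$ of charge $q$. Substituting this in (3.9), and using $\omega_N=\theta\sigma_N$, gives

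$$F'(w,0)\simeq\theta R^{-mqn}e^{\sum y_kv_k}e^{-qm\phi(0)}\,\sigma_N\big(e^{mD_{ns+\phi(s)-\phi(0)}}A\big).$$

A normally ordered operator acts on $e^{\sum y_ku_k}$ through the substitution $J_k\to ky_k/m$ for $k>0$. Under this substitution, at $u=v$, the sum $\sum_iJ^{(i-1)}s^i/i!$ becomes $ns+\phi(s)-\phi(0)$, and $E_q$ becomes $e^{-qm\phi(0)}$. This proves (3.3) with a sufficiently late truncation. The terms of order $K$ and higher are $O(R^{-K+\epsilon})$ by (L2), and may be dropped. ∎

## 4 Correlations and moments of the density

### 4.1 Adding one particle

**Proposition 4.1.** *If $A$ is local of charge $0$, then $\sigma_N(A)$ has an asymptotic expansion in nonnegative powers of $1/R$.*

*Proof.* The matrix element of (3.3) from $1$ to $1$ in $\mathcal V_1$ reads

$$\langle\Omega_{N+1},\alpha_R(A)\Omega_{N+1}\rangle=\sigma_N([e^{mD_s}]_KA)+O(R^{-K+\epsilon}).$$

The radius for $N+1$ particles is $R+\eta$, where $\eta=\sqrt{R^2+m}-R=\frac m{2R}+O(R^{-3})$. By (2.2), $\frac d{dx}\alpha_x(A)=\alpha_x((D_\partial-D_z)A)$. Taylor's formula, with (L2) for the remainder, then gives

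$$\sigma_{N+1}(A)=\sigma_N\big([e^{mD_s}e^{\eta(D_\partial-D_z)}]_KA\big)+O(R^{-K+\epsilon}).\tag{4.1}$$

On operators of charge $0$, $D_\partial$ and $D_z$ commute. The series in (4.1) therefore begins

$$1+\frac m{2R}D_{z+\partial}+\frac{m^2}{8R^2}D_{z+\partial}^2-\frac m{2R^2}D_{z^2}+O(R^{-3}).\tag{4.2}$$

Terms of order $R^{-1}$ and $R^{-2}$ are not summable over $N$. Two exact identities remove them.

First, $\Omega_N$ is an eigenvector of the self-adjoint operator $\widehat{z\partial}$. By (2.2),

$$\sigma_N\circ D_{z+\partial}=-R^{-1}\,\sigma_N\circ D_{z\partial}.\tag{4.3}$$

Second, let $T=z^2\partial-m(N-1)z$. Then $\hat T\Delta_N^m=0$, which is the Möbius covariance of $\Delta_N^m$. Also $\hat T$ raises the degree within $\mathcal Z$, so $\hat T\mathcal Z$ is orthogonal to $\Omega_N$. Hence $[\alpha_R(A),\hat T]$ has mean zero in $\Omega_N$. Under (2.2), $T-Rz\partial$ becomes $R(z\partial+z^2)+z^2\partial+mz$ plus a constant. Thus

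$$\sigma_N\circ D_{z\partial+z^2}=-R^{-1}\,\sigma_N\circ D_{z^2\partial+mz}.\tag{4.4}$$

By (4.3), the third term of (4.2) contributes at order $R^{-3}$, while the second and fourth combine into $-\frac m{2R^2}\sigma_N\circ D_{z\partial+z^2}$. By (4.4) this is also of order $R^{-3}$. We conclude that

$$\sigma_{N+1}(A)-\sigma_N(A)=\sum_{3\le j<K}R^{-j}\sigma_N(A^{[j]})+O(R^{-K+\epsilon}),\tag{4.5}$$

where the $A^{[j]}$ are local, of charge $0$, and independent of $N$.

Summing (4.5) shows that $\sigma_N(A)$ converges, with error $O(R^{-1+\epsilon})$. Suppose that every local operator of charge $0$ has an expansion with error $O(R^{-i+\epsilon})$. Insert these expansions on the right of (4.5), and sum from $N$ to $\infty$ by the Euler–Maclaurin formula. This gives an expansion with error $O(R^{-i-1+\epsilon})$, and the proposition follows by induction. ∎

For a fixed exponent $c$, each error bound in Theorem 4 and Proposition 4.1 is linear in finitely many of the constants $C_k$ of (2.6). Lemma 2.2 and (2.1) therefore give (1.3). The factor $R^\epsilon$ is removed by taking one more term.

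### 4.2 The density away from the edge

For real $x$ let $A(x)=\Pi\psi^*(x)\psi(x)=\alpha_x(A(0))$, acting on $\mathcal Z$. It is real and symmetric. Since $\hat\partial\Omega_N=0$,

$$\pi\rho_{(1)}(x)=\langle\Omega_N,A(x)\Omega_N\rangle,\qquad\pi\rho_{(1)}'(x)=-2\langle\Omega_N,A(x)p_1\Omega_N\rangle.\tag{4.6}$$

Let $0\le x\le R-R^\epsilon$ and $k\in\{mN,mN-1\}$. Up to $O(R^{-\infty})$, the orbitals $t_xe_j$ with $j\le R^\epsilon$ live in $|z|<R-R^\epsilon/2$, and $e_k$ lives outside this disk. So (L3) gives

$$\langle\Omega_N,A(x)a_k\Omega_{N+1}\rangle=\langle\Omega_N,a_kA(x)\Omega_{N+1}\rangle+O(R^{-\infty}).\tag{4.7}$$

From (3.4) with $r=1$,

$$a_{mN}\Omega_{N+1}=\xi\,\Omega_N,\qquad a_{mN-1}\Omega_{N+1}=-\frac{m\xi}R\,p_1\Omega_N,\qquad\xi^2=\frac{(mN)!\,Q_N}{Q_{N+1}}.$$

By (2.4), $\xi\ge R^{-C}$.

For $k=mN$, only the lowest degree component of $A(x)\Omega_{N+1}\in\mathcal Z$ contributes on the right of (4.7). So $\rho_{(1)}(0)$ changes by $O(R^{-\infty})$ when $N$ increases by one. For $k=mN-1$ no component contributes, so $\rho_{(1)}'(x)=O(R^{-\infty})$. Hence $\rho_{(1)}$ equals a constant independent of $N$ on $[0,R-R^\epsilon]$, up to $O(R^{-\infty})$.

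Only orbitals with $k<R^2$ are occupied. The Poisson tail bound thus gives $\pi\rho_{(1)}(x)\le Ne^{-(x-R)^2}$ for $x\ge R$. By (L2), the annulus $\big||z|-R\big|\le R^\epsilon$ holds $o(N)$ particles on average. The constant must therefore be $1/(\pi m)$.

### 4.3 Radial linear statistics

Put $\varrho_N(x)=\pi\rho_{(1)}(R+x)-m^{-1}\mathbf 1_{x<0}$ for $x\ge-R$. We have just shown that $\varrho_N(x)=O(R^{-\infty})$ for $|x|\ge R^\epsilon$. Let $\varrho^j(x)$ be the coefficients in its expansion (1.3).

These coefficients decrease faster than any power of $|x|$. To see this, take $|x|$ large, choose $N$ with $R$ comparable to $|x|^L$, and use (1.3) with $K=j+1$. If $\varrho^0,\dots,\varrho^{j-1}$ decrease rapidly, we get $\varrho^j(x)=O(|x|^{C-L})$, and $L\ge2$ is arbitrary.

Now

$$\mathcal M_N=2N\int_0^1rg(r)\,dr+2\int_{-R}^\infty g(1+x/R)\,\varrho_N(x)\,(R+x)\,dx.$$

Restrict the last integral to $|x|\le R^\epsilon$, insert (1.3), and expand

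$$g(r)=g(1)+\tfrac12g'(1)(r^2-1)+\tfrac18\big(g''(1)-g'(1)\big)(r^2-1)^2+\cdots.$$

This gives a complete expansion. The constant $g(1)$ contributes nothing, by charge neutrality. The contribution of $r^2-1$ is $\frac2\Gamma(1-\frac\Gamma4)$, by the scaling identity $\langle\sum|z_j|^2\rangle=N+mN(N-1)/2$ used in [21]. The third term gives (1.4), with $c=m^{-1/2}\int x^2\varrho^0(x)\,dx$. Theorem 1 is proved. ∎

## 5 Inner products of edge states

Define $G$ on $\mathcal V_n$ by

$$\langle F\Delta^m_{N+n},F'\Delta^m_{N+n}\rangle=Q_{N+n}\,(F,GF').$$

It is real and symmetric, preserves the level, and fixes $1$. All identities below are read at fixed levels, where they concern finite matrices.

### 5.1 Fixed charge

The limiting edge density is not constant. By (4.6) there is therefore a real $x$ such that $A=A(x)$ has $\delta:=\lim\sigma_N(D_zA)\ne0$. Put

$$W=\frac R{m\delta}\big(\alpha_R(A)-\sigma_N(A)\big),$$

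and let $W_k$ be the part of $W$ that lowers the level by $k$. By Theorem 4 and Proposition 4.1,

$$W_k\sim J_k+\sum_{j\ge1}R^{-j}P^j_k,\tag{5.1}$$

where $P^j$ is a real field of weight at most $j+1$, independent of $N$. Since $W$ is symmetric for the inner product (1.1),

$$GW_k=(W_{-k})^\dagger G.\tag{5.2}$$

In particular,

$$(W_{-k_1}\cdots W_{-k_r}1,\,GF)=(1,\,W_{k_r}\cdots W_{k_1}F).$$

As $(k_1,\dots,k_r)$ runs over partitions, the vectors on the left tend to the monomial basis. Hence $G$ has an asymptotic expansion in $1/R$ with leading term $1$.

We claim that

$$\log G\sim S+\chi(J_0),\tag{5.3}$$

with $S$ as in Theorem 2 and each $\chi(n)$ a scalar series. Suppose this is known below order $R^{-j}$, with partial sum $S'$ in place of $S$. Let $X$ be the coefficient of $R^{-j}$ in $\log G$. By (5.2), $[X,J_k]$ is the coefficient of $R^{-j}$ in

$$(W_{-k})^\dagger-e^{S'}W_ke^{-S'}.$$

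Taking the adjoint only changes the signs of the arguments of the kernels. So by (5.1) and (F1), this coefficient is $C_k$ for a field $C$ of weight at most $j+1$. Lemma 2.3 gives $X=S_j+\chi_j(J_0)$, which proves (5.3) by induction.

The $S_j$ are real and symmetric. Since $1$ and $J_0$ are local integrals, we can arrange that $\chi(0)=\chi(1)=0$.

### 5.2 Dependence on the charge

It remains to identify $\chi(n)$. By (3.4), $\psi(R)$ acts from $\mathcal V_{n+1}$ to $\mathcal V_n$ exactly as $e^{-R^2/2}R^{m(N+n)}E_{-1}$. Taking the adjoint for (1.1), we find on $\mathcal V_n$

$$R^{mn}(Q_{N+1}/Q_N)^{1/2}\,\Pi\psi^*(R)=\lambda\,\kappa_n\,G^{-1}E_1G,$$

where

$$\lambda=e^{-R^2/2}R^{mN}\Big(\frac{Q_N}{Q_{N+1}}\Big)^{1/2},\qquad\kappa_n=R^{2mn}\frac{Q_{N+n}Q_{N+1}}{Q_{N+n+1}Q_N}.$$

By (2.4) and Stirling's formula, $\lambda\ge R^{-C}$. Theorem 4 with $q=1$ therefore gives

$$\kappa_n\,G^{-1}E_1G={:}E_1P{:}+O(R^{C+1-K}).\tag{5.4}$$

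The field $P$ has weight less than $K$. It depends on $N$ but not on $n$.

On the other hand, (5.3) and (F1) give

$$G^{-1}E_1G\sim e^{\chi(n)-\chi(n+1)}\,{:}E_1P'{:}\,,\tag{5.5}$$

where $P'$ is a series of fields, again independent of $n$.

Compare (5.4) and (5.5) at $n=0$, where $\kappa_0=1$. By (F2), $P=[P']_K+O(R^{C+1-K})$. Now take general $n$, and use the matrix element from $1$ to $1$, which equals $1$ for $G^{-1}E_1G$. Since $K$ is arbitrary, we obtain $\kappa_n\sim e^{\chi(n+1)-\chi(n)}$. Multiplying these relations gives

$$Q_{N+n}\,e^{\chi(n)}\sim Q_N(Q_{N+1}/Q_N)^nR^{mn(n-1)}.$$

Together with (5.3), this proves Theorem 2. ∎

### 5.3 The first terms and the free energy

Following [6, 7], we constrain $S$ by translation invariance. Put

$$\mathsf a_k=\sqrt m\,J_k,\qquad\nu=\sqrt m\,N,\qquad L_k=\tfrac12\sum_l{:}\mathsf a_l\mathsf a_{k-l}{:}\,.$$

Then $[\mathsf a_k,\mathsf a_l]=k\delta_{k+l,0}$ and $[L_1,\mathsf a_k]=-k\mathsf a_{k+1}$. We write $\equiv$ for equality modulo linear combinations of $1$ and $\mathsf a_0$.

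For the inner product (1.1), the adjoint of $u_1$ is $\hat\partial/R$. By the chain rule it acts as $J_1+N^{-1}\sum_{k\ge0}J_{-k}J_{k+1}$. Hence

$$e^{-S}\mathsf a_1e^S=\mathsf a_1+\nu^{-1}L_1.\tag{5.6}$$

The pairs $(N,n)$ and $(N+l,n-l)$ describe the same wave functions, up to a rescaling of the $u_k$. So (1.6) gives

$$S(N+l,n-l)\equiv S(N,n)-L_0\log(1+l/N).$$

At each order both sides are polynomials in $l$. Differentiating at $l=0$,

$$(\partial_\nu-\partial_{\mathsf a_0})S\equiv-\nu^{-1}L_0.\tag{5.7}$$

Equations (5.6) and (5.7) do not contain $m$. At each order they are polynomial in $\mathsf a_0$, so they hold for all real $\mathsf a_0$.

Let $S^\circ$ be the series $S$ for $m=1$, written in terms of $\nu$ and the $\mathsf a_k$. For $m=1$ the functions $s_\lambda\Delta_N$ are orthogonal Slater determinants, with

$$Q_N=\prod_{k<N}k!\,,\qquad\|s_\lambda\Delta_N\|^2=Q_N\prod_{(i,j)\in\lambda}(N+j-i).$$

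So $S^\circ$ is a series in integer powers of $1/\nu$, and on $\mathcal V_0$ it is the operator of Theorem 3.

Define $X=\sum_{j\ge1}\nu^{-j/2}X_j$ by $e^S=e^{S^\circ/2}e^Xe^{S^\circ/2}$. By (F1) and the Baker–Campbell–Hausdorff formula, $X_j$ is a local integral of weight at most $j+1$. It is real and symmetric, so its kernels are even. We now take kernels with respect to the $\mathsf a_k$.

By (5.6), $X$ commutes with $e^{-S^\circ/2}\mathsf a_1e^{S^\circ/2}$. In (5.7) the right side commutes with $S$ and $S^\circ$, and so cancels for $X$. Thus

$$\Big[\mathsf a_1+\frac{L_1}{2\nu}+O(\nu^{-2}),\,X\Big]=0,\qquad(\partial_\nu-\partial_{\mathsf a_0})X\equiv0.\tag{5.8}$$

Suppose that a local integral with even kernels commutes with $\mathsf a_1$. Then its kernels vanish whenever some $k_i=\pm1$. For $r\ge3$ the kernel is divisible by $\prod_i(k_i^2-1)$, so it is zero or has weight at least $9$. For $r=2$ it is an even multiple of $k^2-1$. In weight at most $5$, the only possibility modulo $1$ and $\mathsf a_0$ is therefore a multiple of

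$$\mathcal I=\tfrac12\sum_k(k^2-1)\,{:}\mathsf a_{-k}\mathsf a_k{:}\,,$$

which has weight $4$. So (5.8) gives $X_1\equiv X_2\equiv0$, and then $X_j\equiv x_j\mathcal I$ for $j=3,4$.

For these two values of $j$, let $\pi_3$ be the cubic kernel of $X_{j+2}$. We have $[L_1,\mathcal I]=\frac32\sum_kk(k-1)\mathsf a_k\mathsf a_{1-k}$. The two equations (5.8) then give

$$\pi_3(-1,k,1-k)=-\tfrac32x_j\,k(k-1),\qquad\pi_3(-k,k,0)=-\tfrac j2x_j\,(k^2-1).$$

Put $\varphi(s,t)=\pi_3(-1+s,1+t,-s-t)$. Symmetry and evenness give $\varphi(s,t)=\varphi(-t,-s)$, so $\varphi_s=-\varphi_t$ at the origin. The first relation gives $\varphi_t=-\frac32x_j$ there, and the second gives $\varphi_t-\varphi_s=-jx_j$. Hence $(j-3)x_j=0$, and $x_4=0$. We have shown that

$$S\equiv S^\circ+x_3\,\nu^{-3/2}\,\mathcal I+O(\nu^{-5/2}).\tag{5.9}$$

With $\beta=4m^{1/4}x_3$ this is (1.8), since both sides annihilate $1\in\mathcal V_0$.

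Finally, let

$$\mathcal B(N)=\tfrac12N^2\log N-\tfrac34N^2+\tfrac N2\log2\pi-\tfrac1{12}\log N+\zeta'(-1)+\cdots$$

be the Barnes series for $\log\prod_{k<N}k!$. By (1.6) for $m=1$,

$$(1,S^\circ1)\equiv\mathcal B(\nu+\mathsf a_0)-\tfrac12\mathsf a_0^2\log\nu.$$

Also $(1,\mathcal I1)=-\frac12\mathsf a_0^2$. Take $F=F'=1$ and $n=\pm1$ in (1.6), and use (5.9). It follows that the second difference in $N$ of

$$\log Q_N-\mathcal B(\sqrt mN)-\tfrac m4N^2\log m-\beta\sqrt N$$

is an asymptotic series in $N^{-1/2}$ beginning at order $N^{-5/2}$. Summing twice gives (1.7), and Theorem 3 is proved. ∎

## 6 Conclusion

At $\Gamma=4$ and $6$, the gap (1.2) and the structure of $\Delta_N^m$ control the soft edge to all orders. Local observables become the fields (3.1), the inner products of edge states take the local form proposed in [6], and the expansions fitted in [20, 21] are true asymptotic series.

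Our statements about edge states hold at fixed level and charge, with no uniformity claimed as these grow. We have not computed $c$ or $\beta$, nor proved that they are nonzero, although the data of [21] indicate that $c\ne0$. The case $\Gamma=8$ is not treated, since we do not have Lemma 2.2 there.

## Appendix

We prove Lemma 2.2. That a gap makes the ground state projector act locally is a familiar idea [10]. The usual argument needs bounded interactions, which excludes bosons. We use instead a weighted estimate in imaginary time, of Combes–Thomas type. The identity (A.2) corresponds to the spectator decomposition in [19, eq. (23)].

For $m=1$ it is enough to truncate the factors of $O$, so let $m=2$ or $3$. Write $H=\sum_{p\ge0}B_p^*B_p$, where $B_p$ annihilates the normalized pair state proportional to $(z_1-z_2)^{m-2}(z_1+z_2)^p$. The operator $H_\ell=\sum_{p<\ell-1}B_p^*B_p$ involves only the first $\ell$ orbitals. For $x\in\mathbb C$ put

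$$B(x)=\alpha_x(B_0)=e^{-|x|^2}\sum_p\frac{(\sqrt2x)^p}{\sqrt{p!}}B_p.$$

Integration in polar coordinates gives

$$H=\frac2\pi\int B(x)^*B(x)\,d^2x,\qquad H-H_\ell\le Ce^{-\sqrt\ell}\int e^{2|x|}B(x)^*B(x)\,d^2x.\tag{A.1}$$

The $B(x)$ commute with one another, so

$$B(x)H=HB(x)+\frac2\pi\int[B(x),B(y)^*]\,B(y)\,d^2y.\tag{A.2}$$

Let $\psi_i(x)=\alpha_x(a_i)$ for $0\le i\le m-2$. Since $B_0$ is a multiple of $a_0a_{m-2}$, the commutator in (A.2) is a combination of $1$ and the $\psi_i(y)^*\psi_j(x)$, with coefficients $O(e^{-|x-y|^2/4})$. For every $\eta>0$,

$$\psi_i(x)^*\psi_i(x)\le\eta H+C_\eta.\tag{A.3}$$

For fermions the left side is at most $1$. For $m=2$ it is an occupation number $\mathsf n$ with $\mathsf n(\mathsf n-1)/2=B(x)^*B(x)\le H$.

Let $\Phi\in\mathcal Z$ have a definite particle number, and put $d=\max_i|w_i|$. Define

$$\Phi_t=e^{-tH}O\Phi,\qquad v_t(x)=e^{|x|}B(x)\Phi_t,\qquad I(t)=\int\|v_t(x)\|^2\,d^2x.$$

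To justify differentiation, first replace $|x|$ in the weight by $\min(|x|,L)$, and let $L\to\infty$ at the end. By (A.2),

$$I'(t)\le-2\int\langle v_t(x),Hv_t(x)\rangle\,d^2x+\frac4\pi\iint e^{|x-y|}\,\big|\langle v_t(x),[B(x),B(y)^*]v_t(y)\rangle\big|\,d^2x\,d^2y.$$

By the Cauchy–Schwarz inequality and (A.3), the last term is at most $C\int\langle v_t,(\eta H+C_\eta)v_t\rangle\,d^2x$. Choosing $\eta$ small gives $I'\le CI$, with $C$ independent of the particle number.

Since $B(x)\Phi=0$, we have $B(x)O\Phi=[B(x),O]\Phi$. Each term of this commutator contains a factor $O(e^{-|x-w_i|^2/4})$. Hence

$$I(t)\le Ce^{Ct+2d}\|\Lambda^c\Phi\|^2,$$

with $c$ depending only on the number of factors in $O$.

On $N$ particles, $0\le H-H_\ell\le N^2$, so

$$\|(H-H_\ell)\Phi_t\|^2\le N^2\langle\Phi_t,(H-H_\ell)\Phi_t\rangle.$$

Duhamel's formula and (A.1) now give, after increasing $c$,

$$\|(e^{-tH}-e^{-tH_\ell})O\Phi\|\le Ce^{Ct+d-\sqrt\ell/2}\|\Lambda^c\Phi\|.$$

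By the gap (1.2), $\|e^{-tH}-\Pi\|\le e^{-\gamma t}$.

Suppose that $\sqrt\ell\ge8(1+d)$, and let $t$ be a sufficiently small multiple of $\sqrt\ell$. Let $O_\ell$ be $O$ with each factor truncated to the first $\ell$ orbitals. The discarded part of each coherent orbital has norm $O(e^{-\sqrt\ell})$. Let $\mathbf 1_\ell$ project onto at most $\ell$ particles in these orbitals, so that $\mathbf 1_\ell\Phi=\Phi$. Then

$$A_\ell=e^{-tH_\ell}O_\ell\mathbf 1_\ell$$

satisfies $\|A_\ell\|\le C\ell^c$, and for some $c'>0$,

$$\|(\Pi O-A_\ell)\Phi\|\le Ce^{-c'\sqrt\ell}\|\Lambda^c\Phi\|.$$

For smaller $\ell$ take $A_\ell=0$. Different particle numbers are orthogonal, so (2.6) holds for all $\Phi\in\mathcal Z$, with $C_k=O((1+d)^{2k})$. ∎
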